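# When Value-as-Feature Is the Optimal Representation for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellemare et al. (2019) call a representation optimal if it minimizes the largest linear approximation error over the value functions of all policies. They propose this criterion as an alternative to the trivial representation whose only feature is a value function. We ask how much better the optimal representation is than the trivial one. In any deterministic goal-reaching task where the agent can stand still, $d$ features reduce the total squared error of the single feature $V^*$ by at most $(d+1)/(1-\gamma^2)$. We then determine the optimal error in refinements of the four-room domain, or of any other floor plan, with $n$ states and actions that take effect with probability $b$. The single feature $V^*$ is asymptotically optimal among all representations with $o(b^2n)$ features. Beyond this threshold the optimal error per state has order $(b^2n/d)^2$, and proto-value functions attain it up to a constant factor.

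## 1 Introduction

A state representation should remain useful when the policy changes. Bellemare et al. (2019) formalize this requirement as the *representation learning problem* (RLP): find $d$ features whose span is close to every value function of the environment. Their starting point is that one policy can be served perfectly by one feature, its own value function, and that this "value-as-feature" representation is unsatisfactory. They show that the worst case in the RLP is attained by *adversarial value functions* (AVFs). In the four-room domain, they find that features learned from AVFs perform about as well as proto-value functions.

We ask what the additional features achieve by the RLP's own measure. In deterministic goal-reaching tasks with a stay action, each feature is worth at most about as much as memorizing one trajectory (Theorem 1). In grid worlds, with or without noise, the optimal error has a long plateau on which no representation does noticeably better than the single feature $V^*$ (Theorem 2). At any fixed noise level, the plateau lasts until the number of features is proportional to the number of states. After the plateau, proto-value functions are optimal up to a constant factor (Theorem 3).

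The plateau occurs because one stationary policy can be nearly optimal at some states and nearly worthless at others, in an almost arbitrary fine pattern. Noise limits how fine this pattern can be. The main technical step is to show that the limit is the distance $1/b$ at which steering overcomes diffusion, with no loss depending on the distance to the goal.

## 2 Setting

A *goal-reaching task* is a Markov decision process with a set $\mathcal X$ of $n$ states, finitely many actions and a discount factor $\gamma\in(0,1)$. A goal state $g$ gives reward 1 and ends the episode. The states in $\Omega=\mathcal X\setminus\{g\}$ give reward 0. Write $P_a$ and $P^\pi$ for the transition operators of an action $a$ and a stationary, possibly randomized, policy $\pi$. Then
$$V^\pi(g)=1,\qquad V^\pi=\gamma P^\pi V^\pi\ \text{ on }\Omega .$$
Let $\mathcal V$ be the set of these value functions and $V^*$ the optimal one. On $\Omega$, define $T^+f=\gamma\max_aP_af$ and $T^-f=\gamma\min_aP_af$.

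For a representation $\phi:\mathcal X\to\mathbb R^d$, let $\Pi_\phi$ be the orthogonal projection onto the span of its features. With $\|\cdot\|$ the Euclidean norm, the representation error and its optimum are
$$L(\phi)=\max_{V\in\mathcal V}\|V-\Pi_\phi V\|^2,\qquad L_d=\min_{\phi:\mathcal X\to\mathbb R^d}L(\phi).$$
Let $\phi_{\rm val}$ consist of the single feature $V^*$. Since $0\le V^\pi\le V^*$, predicting $V^*/2$ for every policy gives
$$L_d\le L(\phi_{\rm val})\le\tfrac14\|V^*\|^2\qquad(d\ge1).\tag{1}$$

### 2.1 Grid Worlds

A *floor plan* is a finite, nearest-neighbour connected set $F\subset\mathbb Z^2$ of at least two cells, one of which is the goal. At resolution $N$, cell $(i,j)$ becomes the *block* $[Ni,Ni+N)\times[Nj,Nj+N)$. The states are the lattice points of the blocks, with all points of the goal block identified with $g$. Thus $n=(|F|-1)N^2+1$.

The actions are the four unit moves. With probability $b\in(0,1]$ the agent attempts the chosen move, and otherwise it attempts a uniformly random one. A move that would leave the blocks has no effect. The domain of Bellemare et al. has $|F|=104$, $N=1$ and $b=1$. The slippery dynamics of Sutton et al. (1999) correspond to $b=5/9$.

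Crossing the domain takes about $N/b$ steps, and we match the horizon to this time:
$$\gamma=e^{-\lambda b/N},\qquad \lambda>0\text{ fixed}.$$
Throughout, $c$ and $C$ are positive constants that depend only on $F$ and $\lambda$ and may change from line to line.

Let $P_0$ be the transition operator of the uniformly random policy. Let $\Delta$ be the symmetric matrix $I-P_0$ restricted to $\Omega$. The proto-value representation $\phi^d_{\rm pvf}$ consists of a constant feature and the eigenvectors of $\Delta$ with the $d-1$ smallest eigenvalues, set to zero at $g$. These are also the leading singular vectors of the successor representation on $\Omega$.

## 3 The Benefit of Additional Features

The bound (1) comes from a prediction that ignores the policy. Our first result shows that it is nevertheless hard to improve. The theorems of this section are proved in the appendix.

**Theorem 1.** *Consider a deterministic goal-reaching task in which every non-goal state has an action that leaves the agent in place. For every $d\ge1$,*
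$$L_d\ \ge\ \tfrac14\|V^*\|^2-\frac{d+1}{1-\gamma^2}\ \ge\ L(\phi_{\rm val})-\frac{d+1}{1-\gamma^2}.$$

The quantity $\|V^*\|^2$ is a soft count of the states within one horizon of the goal, and $1/(1-\gamma^2)$ bounds the contribution of one trajectory to this count. In tasks with many routes to the goal, the former can be exponentially larger than the latter. The theorem needs no further assumption on the transition graph.

### 3.1 The Plateau in Grid Worlds

On a grid with a stay action, Theorem 1 is informative up to about $\sqrt n$ features. The next result extends the range, needs no stay action, and allows noise.

**Theorem 2.** *For every $F$, $\lambda$ and $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $N$, $b$ and $1\le d\le c_\varepsilon b^2n$,*
$$(1-\varepsilon)\,\tfrac14\|V^*\|^2\ \le\ L_d\ \le\ L(\phi_{\rm val})\ \le\ \tfrac14\|V^*\|^2 .$$

The lower bound covers every representation, including any learned from AVFs. It also limits the guarantees that the RLP can provide. Corollary 1 of Bellemare et al. bounds the limiting loss $\|V^*-V^{\pi_k}\|^2$ of least-squares policy iteration by a multiple of $L_d$. On the plateau, $4L_d$ is already close to $\|V^*\|^2$, which bounds the loss of every policy.

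To construct the required value functions we use the following sandwich principle.

**Lemma 1.** *Let $U\le W$ satisfy $U(g)=W(g)=1$, and suppose that $U\le T^+U$ and $W\ge T^-W$ on $\Omega$. Then some $V\in\mathcal V$ satisfies $U\le V\le W$.*

The lemma lets us design goal-seeking and goal-avoiding behaviour separately, using strategies with memory, and then merge them into one stationary policy. We place the two behaviours on interleaved networks of lanes. Narrow lanes feed into wider ones, so the probabilities of slipping out of a lane are summable over all scales.

### 3.2 Relationship to Proto-Value Functions

The threshold $b^2n$ has the right order, and we can identify the error beyond it.

**Theorem 3.** *For every $F$ and $\lambda$ there are $c,C,R_0>0$ such that, whenever $bN\ge R_0$ and $1\le d\le cn$,*
$$c\,n\min\Big\{1,\Big(\frac{b^2n}{d}\Big)^2\Big\}\ \le\ L_d\ \le\ L(\phi^d_{\rm pvf})\ \le\ C\,n\min\Big\{1,\Big(\frac{b^2n}{d}\Big)^2\Big\}.$$

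Features therefore begin to help when there is about one for each square of side $1/b$. In particular, $o(n)$ features can give a vanishing error per state if and only if $b\to0$. Throughout the range of the theorem, solving the RLP exactly improves on proto-value functions by at most a constant factor, although these do not depend on $b$ or $\gamma$.

### 3.3 Relationship to Value-Improvement Paths

Dabney et al. (2021) argue that a representation need only fit the increasing sequence of value functions met during policy improvement. An elementary observation turns our results into a separation between the two objectives.

**Proposition 1.** *For any pointwise totally ordered subset of $\mathcal V$, there are $d$ features that approximate each of its elements with squared error at most $\|V^*\|^2/d$.*

*Proof.* If $0\le V\le V'$, then $\|V'-V\|^2\le\|V'\|^2-\|V\|^2$. Divide $[0,\|V^*\|^2]$ into $d$ equal intervals and group the value functions by squared norm. Take one feature from each nonempty group. ∎

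Each improvement path thus has relative error at most $1/d$, while the whole of $\mathcal V$ stays near $1/4$ across the plateau.

The same argument shows that the error term in Theorem 1 has the right order. Let $\gamma\ge1/2$, and attach $m$ corridors of length $\lceil1/(1-\gamma)\rceil$ to the goal, with actions "advance" and "stay". By Theorem 1 of Bellemare et al., it suffices to fit deterministic policies. Their values on each corridor are totally ordered. Hence $d=8m+1$ features achieve error at most $\|V^*\|^2/8$, which is below $\|V^*\|^2/4$ by an amount of order $d/(1-\gamma)$.

## 4 Related Work

The RLP is due to Bellemare et al. (2019), who build on the value polytope of Dadashi et al. (2019). The closest later work is that of Dabney et al. (2021), who suggest that fitting the entire polytope may be too demanding. Theorems 1 and 2 make this quantitative and identify an asymptotic minimizer. We know of no earlier determination of $L_d$ in these environments. Uniform approximation over all policies also appears, for action values, as an assumption in planning (Lattimore et al., 2020).

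Proto-value functions were developed by Mahadevan and Maggioni (2007) and analysed by Petrik (2007). Existing optimality results for spectral features vary the reward, and either fix the policy (Le Lan et al., 2023; Farebrother et al., 2023) or keep it close to a reference policy (Ollivier, 2025). Theorem 3 fixes the reward and ranges over all policies.

The quantity $\sqrt{L_d}$ is a Kolmogorov width. Such widths have been studied for convection–diffusion equations with a fixed operator and varying data (Stynes and Kellogg, 2002), whereas here the drift varies.

Several of our tools are classical. Sign-change arguments (Hobby and Rice, 1965) and families of disjoint bumps are standard in the theory of widths (Pinkus, 1985). The upper bound in Theorem 3 uses a discrete Landau–Kolmogorov inequality. Lemma 1 applies the method of sub- and supersolutions to the known description of $\mathcal V$ by Bellman inequalities (see Wang et al., 2022). Our lanes resemble the branched microstructures of Kohn and Müller (1994).

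## 5 Conclusion

In large goal-reaching tasks of the kinds studied here, the worst-case criterion barely distinguishes an optimal representation from the single feature $V^*$ until the number of features is very large. This does not make $V^*$ a good feature for control. It indicates that a useful criterion must restrict or weight the policies it considers.

Theorems 2 and 3 are asymptotic and their constants are poor, so they make no numerical prediction for the original 104-state experiment. We have also left general rewards open. There, reward-seeking and reward-avoiding routes may need to cross, and the height of the plateau may depend on whether the environment is planar.

## A Proof of Theorem 1

Fix $\phi$ and put $E=(d+1)/(1-\gamma^2)$. We may assume that $E<\|V^*\|^2/4$.

Take a shortest-path tree, rooted at $g$, on the states that can reach $g$. List these states in depth-first preorder as $x_1=g,x_2,\dots,x_m$. A state at depth $t$ has optimal value $\gamma^t$, so the sum of $(V^*)^2$ along any path to the root is at most $1/(1-\gamma^2)$. If a nonempty set $S$ is closed under taking ancestors, then $V^*\mathbf 1_S\in\mathcal V$: follow the tree on $S$ and stand still elsewhere.

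The Hobby–Rice theorem states that, for any $d$ integrable functions on an interval, some $\pm1$-valued function with at most $d$ sign changes is orthogonal to all of them. Apply it on $[0,m]$ to the functions equal to $\phi_i(x_j)V^*(x_j)$ on $(j-1,j)$. Let $s(x_j)$ be the mean of the resulting function on $(j-1,j)$, and let $s=0$ off the tree.

The vector $z=sV^*$ is orthogonal to every feature, and $\|z\|\le\|V^*\|$. At most $d$ tree states have $|s|<1$. After a global change of sign, $\langle z,V^*\rangle\ge0$. With $S_0=\{s>0\}$,
$$\sum_{x\in S_0}s(x)V^*(x)^2=\tfrac12\sum_x\big(s(x)+|s(x)|\big)V^*(x)^2\ge\tfrac12\big(\|V^*\|^2-d\big)>0 .$$

Split $S_0$ into maximal runs of consecutive states. Each run that does not begin at $x_1$ requires its own change from $-1$ to $+1$, so there are at most $\lceil d/2\rceil$ such runs. In preorder, a state and its descendants form an interval. Hence an ancestor of a member of a run either lies in the run or is an ancestor of its first state. The ancestor closure $S$ of $S_0$ therefore adds only states on at most $\lceil d/2\rceil$ paths to the root. For $V=V^*\mathbf 1_S$,
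$$\langle V,z\rangle\ge\tfrac12\big(\|V^*\|^2-d\big)-\frac{\lceil d/2\rceil}{1-\gamma^2}\ge\tfrac12\|V^*\|^2-E .$$
Since $\Pi_\phi z=0$,
$$\|V-\Pi_\phi V\|^2\ge\frac{\langle V,z\rangle^2}{\|V^*\|^2}\ge\tfrac14\|V^*\|^2-E .$$
The second inequality of the theorem follows from (1). ∎

## B Proof of Lemma 1

On functions equal to 1 at $g$, consider the map $f\mapsto\max\{U,\min\{W,T^+f\}\}$, applied on $\Omega$. It is a contraction in the supremum norm, and its fixed point $V$ satisfies $U\le V\le W$.

By monotonicity, $U\le T^+U\le T^+V$ and $W\ge T^-W\ge T^-V$ on $\Omega$. Substituting these in the fixed-point equation gives $T^-V\le V\le T^+V$. At each state we can therefore mix a minimizing and a maximizing action to obtain $V=\gamma P^\pi V$. Then $V=V^\pi$. ∎

## C Two Interleaved Networks

Write $R=bN$, so that $R^2\le b^2n\le|F|R^2$. Let $\rho(x)\le2|F|N$ be the length of a shortest path from $x$ to the goal, and put
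$$v(x)=e^{-\lambda\rho(x)/N},\qquad \nu=e^{-2\lambda|F|}\le\min_xv(x).$$

### C.1 An Upper Bound on the Optimal Value

**Lemma 2.** *For all sufficiently large $R$, we have $V^*\le v+CR^{-1/4}$.*

*Proof.* Follow any policy from $x$. Let $a_t$ be the chosen moves, $\xi_t$ the attempted moves, and $\tau$ the time of arrival in the goal block. The partial sums of $\xi_t-ba_t$ form a martingale whose second moment after $t$ steps is at most $t$. Put $t_0=\lceil2|F|N/b\rceil$ and $D=NR^{-1/4}\ge1$. By Doob's inequality, the martingale has norm at most $D$ up to time $t_0$, except with probability $t_0/D^2\le CR^{-1/2}$.

Suppose that this bound holds and that $\tau\le t_0$. Over any time interval containing $j$ chosen horizontal actions, the attempted moves have a horizontal sum of absolute value at most $bj+2D$. Call a pair of columns $\{Ni-1,Ni\}$ a *seam*. Horizontal moves can be blocked only on a seam.

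Cut $[0,\tau]$ into at most $C$ windows of at most $N/(2b)$ steps. For large $R$ we have $N/2+2D<N-1$, so the agent visits at most one seam in each window. Splitting the window at the first and last such visits bounds its horizontal displacement by $bj+4D+1$. The same reasoning applies vertically.

During a window, the agent thus remains in a connected set of blocks within a $2\times2$ array. In such a set, path distance equals $\ell_1$ distance. Summing over the windows gives $\rho(x)\le b\tau+CD$. This inequality is trivial if $\tau>t_0$. Hence $\mathbb E\gamma^\tau\le v(x)e^{CD/N}+CR^{-1/2}$. ∎

### C.2 The Construction

Fix an integer $p\ge100$ and let $p_k=p^{2^k}$ for $k\ge0$. Let $K$ be the largest index with $p_K\le\sqrt R$, so that $p_K>R^{1/4}$. We take $R$ large enough that $K\ge4$. Define the lengths
$$\ell_k=p_k/b\quad(k<K),\qquad \ell_K=N/\lfloor R/p_K\rfloor .$$
Then $\ell_k/\ell_{k-1}\ge p_{k-1}$ and $\ell_K\le2N/\sqrt R$. We draw signed lines in the plane.

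- For $2\le k<K$, the lines of *level $k$* lie at positions $m\ell_k$, $m\in\mathbb Z$, and have sign $(-1)^m$. They are vertical for even $k$ and horizontal for odd $k$.
- Divide the plane, and with it each block, into squares of side $\ell_K$, called *districts*. The lines of level $K$ are their horizontal and vertical midlines. All have sign $+$.

The *band* of a level-$k$ line is the set of points within $\ell_{k-1}$ of it. A point lying in some band takes the sign of the highest-level band that contains it. A *colouring* is a pair of disjoint sets $S_+,S_-\subset\Omega$ such that each $S_\sigma$ contains all band points of $\Omega$ with sign $\sigma$. Points outside the bands may be assigned freely or left unassigned.

A state $x\in\Omega$ is *clear* if it is at least $10\ell_{k-1}$ from every level-$k$ line, for $2\le k\le K$, and at least $10\ell_{K-1}$ from the boundary of its block. The proportion of states of $\Omega$ that are not clear is at most $C\sum_k\ell_{k-1}/\ell_k\le C/p$.

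A clear state $x$ is *$\sigma$-connected* if $S_\sigma$ contains every lattice point outside the bands that lies between the same two consecutive level-2 lines as $x$ and has height within $\ell_0$ of that of $x$.

**Lemma 3.** *Let $\varepsilon>0$. Let $p$ be sufficiently large in terms of $\varepsilon$, and $R$ sufficiently large in terms of $\varepsilon$ and $p$. For every colouring there are $U,W:\mathcal X\to[0,1]$ that satisfy the hypotheses of Lemma 1 and the following:*

1. *$U=0$ on $\Omega\setminus S_+$, and $W=1$ outside $S_-$.*
2. *$U\le V^*\le v+\varepsilon$.*
3. *$U\ge v-\varepsilon$ at $+$-connected states, and $W\le\varepsilon$ at $-$-connected states.*

*Proof.* Let $\tau_\pm$ be the first time at which the agent is outside $S_\pm$. Optimizing over all strategies, including those with memory, set
$$U(x)=\sup\mathbb E_x\big[\gamma^{\tau_+}\mathbf 1\{x_{\tau_+}=g\}\big],\qquad W(x)=\inf\mathbb E_x\big[\gamma^{\tau_-}\big].$$
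Item 1 is immediate, and it implies $U\le W$. Dynamic programming gives $U=T^+U$ on $S_+$ and $W=T^-W$ on $S_-$. At the other states, the inequalities required by Lemma 1 follow from item 1. Item 2 follows from Lemma 2. For item 3, fix a $\sigma$-connected state $x$.

*The route.* For $k=1,\dots,K-2$, leg $k$ of a route from $x$ runs perpendicular to the level-$(k+1)$ lines. Of the two such lines that enclose $x$, it ends on the one with sign $\sigma$. The first $k$ legs have total length at most $2\ell_{k+1}$, so leg $k$ starts at least $8\ell_k$ from both enclosing lines.

Let *tube $k$* be the set of lattice points within sup-distance $\ell_{k-1}$ of leg $k$. It lies within $3\ell_{k+1}$ of $x$. It therefore stays in the block of $x$ and meets no band of level above $k+1$. It also meets no level-$(k+1)$ band of sign $-\sigma$. For $k\ge2$ it lies in a level-$k$ band of sign $\sigma$, so it is contained in $S_\sigma$. Tube 1 is contained in $S_\sigma$ because $x$ is $\sigma$-connected.

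If $\sigma=-$, the route stops after leg $K-2$. The *final tube* is then the set of lattice points within $\ell_{K-2}$ of its endpoint. This set lies in the block of $x$, in a negative band of level $K-1$, and in no band of level $K$. So it is contained in $S_-$.

If $\sigma=+$, continue along the level-$(K-1)$ line to the perpendicular midline of the current district, and then to the centre of that district. From there, follow a shortest chain of adjacent districts within the blocks to the centre of a district in the goal block. The final tube consists of the lattice points within $\ell_{K-2}$ of this continuation. It lies inside the blocks and inside positive bands of levels $K-1$ and $K$. So each of its points is in $S_+$ or in the goal block.

The whole positive route has length at most $\rho(x)+C\ell_K$. Indeed, a shortest lattice path can be chosen to enter each block at most once and to be monotone within it. Such a path crosses at most $\rho(x)/\ell_K+C$ district boundaries.

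*Following the route.* Fix $\kappa\in(0,1/2)$. Let a target $y_t$ start at $x$, move along the route at speed $(1-\kappa)b$, and rest at its end. Choose a random action with conditional mean
$$\frac{y_{t+1}-y_t}{b}-\frac\kappa2\operatorname{sgn}(x_t-y_t),$$
where the sign is taken coordinatewise. This is possible because the vector has $\ell_1$ norm at most 1. We analyse the process on $\mathbb Z^2$ without walls. As long as it remains in the tubes, it agrees with the true process up to arrival at the goal.

Put $\theta=\kappa b/16$. Each coordinate $e_t$ of $x_t-y_t$ has increments bounded by 2, with conditional mean $-8\theta\operatorname{sgn}e_t$. Taylor's theorem and the inequality $\cosh\le1+|\sinh|$ give
$$\mathbb E_t\cosh\theta e_{t+1}\le\cosh\theta e_t-8\theta^2|\sinh\theta e_t|+4\theta^2\cosh\theta e_t\le\cosh\theta e_t+4\theta^2 .$$
Thus $\cosh\theta e_t+4\theta^2(t_1-t)$ is a nonnegative supermartingale for $t\le t_1$. The maximal inequality yields
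$$\Pr\Big(\max_{t\le t_1}\|x_t-y_t\|_\infty\ge w\Big)\le4(1+b^2t_1)\,e^{-\kappa bw/16}.\tag{2}$$

The target finishes leg $k$ by time $4\ell_{k+1}/b=4p_{k-1}^4/b^2$. By (2), the probability that the agent leaves tube $k$ while the target is on leg $k$, for some $k\le K-2$, is at most
$$\sum_{j\ge0}20\,p_j^4e^{-\kappa p_j/16}.$$
This is below $\kappa$ for large $p$, independently of $N$ and $b$.

For the final tube, apply (2) with $t_1=R^2/b^2$ and $bw=p_{K-2}>R^{1/16}$. The resulting probability is below $\kappa$ for large $R$. Also, the target finishes its route before time $t_1$ for large $R$.

If $\sigma=-$, we conclude that $W(x)\le2\kappa+\gamma^{t_1}=2\kappa+e^{-\lambda R}$. If $\sigma=+$, then
$$U(x)\ge(1-2\kappa)\,\gamma^{1+(\rho(x)+C\ell_K)/((1-\kappa)b)}\ge v(x)-C\kappa-CR^{-1/2}.$$
Taking $\kappa$ to be a small multiple of $\varepsilon$ proves item 3. ∎

## D Proof of Theorem 2

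We use a standard averaging bound. Let $z_1,\dots,z_m$ have disjoint supports, let $z_0$ be arbitrary, and let $\Pi$ be an orthogonal projection of rank at most $d$. Then some choice of signs satisfies
$$\Big\|(I-\Pi)\Big(z_0+\sum_{j\ge1}\sigma_jz_j\Big)\Big\|^2\ge\sum_{j\ge1}\|z_j\|^2-d\max_{j\ge1}\|z_j\|^2 .\tag{3}$$
Indeed, the average of the left side over all signs is at least $\sum_{j\ge1}(\|z_j\|^2-\|\Pi z_j\|^2)$. Moreover, the sum of $\|\Pi z_j\|^2/\|z_j\|^2$ over the nonzero $z_j$ with $j\ge1$ is at most $\operatorname{tr}\Pi\le d$.

Let $\varepsilon$ be small, and apply Lemma 3 with $p\ge\varepsilon^{-2}$. Partition the plane into *tiles*
$$Q=[m\ell_2,(m+1)\ell_2)\times[m'\ell_1,(m'+1)\ell_1).$$
Each tile contains at most $4\ell_1\ell_2=4p^6/b^2$ lattice points. Let $Y$ be the set of clear states whose height is more than $\ell_0$ from every multiple of $\ell_1$. Then $|\mathcal X\setminus Y|\le Cn/p\le C\varepsilon^2n$.

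Given a sign $\sigma_Q$ for each tile, assign the points of $\Omega\cap Q$ outside the bands to $S_{\sigma_Q}$. Every state of $Y\cap Q$ is then $\sigma_Q$-connected. Lemmas 1 and 3 provide $V_\sigma\in\mathcal V$ that is within $\varepsilon$ of $(1+\sigma_Q)v/2$ on each $Y\cap Q$. Hence
$$\Big\|V_\sigma-\tfrac12v-\tfrac12\sum_Q\sigma_Q\,v\mathbf 1_{Y\cap Q}\Big\|\le C\varepsilon\sqrt n .$$

Suppose that $d\le\varepsilon b^2n/p^6$, and fix $\phi$. By (3), some choice of signs gives
$$\|V_\sigma-\Pi_\phi V_\sigma\|^2\ge\tfrac14\|v\mathbf 1_Y\|^2-\frac{dp^6}{b^2}-C\varepsilon n\ge\tfrac14\|V^*\|^2-C\varepsilon n .$$
The last step uses $V^*\le v+\varepsilon$. Choosing all signs positive shows that $V^*\ge\nu-\varepsilon$ on $Y$, so $\|V^*\|^2\ge cn$. Therefore $L_d\ge(1-C\varepsilon)\|V^*\|^2/4$.

Finally, $1\le d\le c_\varepsilon b^2n$ implies $R^2\ge1/(c_\varepsilon|F|)$. For small enough $c_\varepsilon$, this makes $R$ as large as Lemma 3 requires. Rescaling $\varepsilon$ and using (1) completes the proof. ∎

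## E Proof of Theorem 3

### E.1 Upper Bound

Let $f=1-V^\pi$, which vanishes at $g$, and let $\eta=1/\gamma-1$. Then $\eta\le Cb/N\le Cb^2$. Bellman's equation gives
$$\Delta f=\eta V^\pi+(P^\pi-P_0)f\quad\text{on }\Omega .$$
Write $x^a$ for the result of attempting move $a$ from $x$. We have $(P_a-P_0)f(x)=b\,(f(x^a)-P_0f(x))$, and $P_0f(x)$ is the mean of the four numbers $f(x^a)$. It follows that
$$\|(P^\pi-P_0)f\|^2\le b^2\sum_{x\in\Omega}\sum_a\big(f(x^a)-f(x)\big)^2\le8b^2\langle f,\Delta f\rangle\le8b^2\sqrt n\,\|\Delta f\| .$$
Here we used that $4\langle f,\Delta f\rangle$ is the sum of the squared differences of $f$ over lattice edges. Consequently $\|\Delta f\|\le\eta\sqrt n+4b^2\sqrt n+\tfrac12\|\Delta f\|$, and so
$$\|\Delta f\|\le Cb^2\sqrt n\quad\text{for every policy.}$$
If $\mu_d$ is the $d$-th smallest eigenvalue of $\Delta$, this gives $L(\phi^d_{\rm pvf})\le Cb^4n/\mu_d^2$.

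For $|F|\le d<n$, put $k=\lfloor\sqrt{(d-1)/(|F|-1)}\rfloor$. Divide each non-goal block into $k^2$ rectangles with sides at most $2N/k$. Requiring a function to have mean zero on each rectangle imposes at most $d-1$ linear conditions. The discrete Poincaré inequality on rectangles shows that every such function has Rayleigh quotient at least $ck^2/N^2$. The min–max principle then gives $\mu_d\ge cd/n$.

Hence $L(\phi^d_{\rm pvf})\le Cn(b^2n/d)^2$. The trivial bound $L\le n$ supplies the other term of the minimum. It also covers $d<|F|$, since then $b^2n/d\ge1$ for large $R_0$.

### E.2 Lower Bound

We first show that value functions can contain arbitrary small smooth perturbations on a constant proportion of the states. We then apply (3).

*Parameters.* Set $\varepsilon=\nu/100$. Choose $\Lambda\ge10$ such that
$$\frac{(t-1)^2}{20}-\frac t5-\frac12>\frac1\nu\qquad\text{for all }t\ge\Lambda-1 .$$
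Put $h=\ell_1/(4\Lambda)$. Fix $p$ large enough for Lemma 3 and for the count below, and such that $\ell_0\le h/4$ and $bh\ge200$. These choices depend only on $F$ and $\lambda$, so $bh=p^2/(4\Lambda)$ is a constant.

Call a tile of Appendix D *active* if its centre $o_Q$ lies in a non-goal block and meets the distance conditions for being clear with 11 in place of 10. The level-2 condition holds automatically. The centres form a lattice of mesh at most $\ell_2$, so the other conditions exclude a proportion at most $C/p$ of those in non-goal blocks. There are thus at least $cn/h^2$ active tiles.

In an active tile, use the coordinates $y=(x-o_Q)/h$. Its *box* is $\{\|y\|_\infty\le\Lambda\}$ and its *core* is $\{\|y\|_\infty\le1\}$. Every state in the box is clear.

Assign the points of the tile outside the bands to $S_+$ if $y_2\ge5/2$, and to $S_-$ if $y_2\le-5/2$. Leave all other points outside the bands unassigned. States of the box with $|y_2\mp3|\le1/4$ are then $\pm$-connected. Let $U,W$ be given by Lemma 3.

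*Local barriers.* Let $\omega\in[\nu,1]$ be the value of $v$ at some state of the box. For large $R$, we have $|v-\omega|\le\varepsilon$ throughout the box. Define
$$f_Q=\omega\Big(\frac12+\frac{y_2}5\Big),\qquad \psi=\frac{\omega}{20}\Big[(|y_1|-1)_+^2+(|y_2|-1)_+^2\Big].$$
Let $u$ be any function supported on the cores such that, for all $x$ and $a$,
$$|u|\le\frac\nu{10},\qquad|u(x+a)-u(x)|\le\frac{\nu}{100h},\qquad|P_0u-u|\le\frac{\nu}{2h^2}.\tag{4}$$
On each box put $U_Q=f_Q+u-\psi$ and $W_Q=f_Q+u+\psi$. Direct calculation gives:

- $U_Q\le0.9\,\omega$ and $W_Q\ge0.1\,\omega$ throughout the box;
- $W_Q\ge1.1\,\omega$ where $y_2\ge5/2$, and $U_Q<0$ where $y_2\le-5/2$;
- $U_Q<0$ and $W_Q>1$ where $\|y\|_\infty\ge\Lambda-1$.

Set $U'=\max\{U,U_Q\}$ and $W'=\min\{W,W_Q\}$ on the boxes, and $U'=U$, $W'=W$ elsewhere. The first two facts, together with items 1 and 2 of Lemma 3, give $U\le W_Q$ and $U_Q\le W$. Since also $U\le W$ and $U_Q\le W_Q$, we have $U'\le W'$.

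*Bellman inequalities.* Where $U'=U$, monotonicity gives $U'\le T^+U'$. Suppose instead that $U_Q(x)>U(x)$. Then $\|y\|_\infty<\Lambda-1$, so the four neighbours of $x$ lie in the box. Also $|y_2-3|>1/4$, since otherwise $U(x)\ge\omega-2\varepsilon\ge U_Q(x)$.

The derivative of $f_Q-\psi$ in $y_2$ equals $\omega(3-y_2)/10$ for $y_2\ge1$ and is at least $\omega/5$ for $y_2\le1$. At $x$ it therefore has absolute value at least $\omega/40$. Both partial derivatives are $(\omega/10)$-Lipschitz in $y$. By (4), some vertical move $a$ satisfies
$$U_Q(x+a)-U_Q(x)\ge\frac{\omega}{40h}-\frac{\omega}{20h^2}-\frac{\omega}{100h}\ge\frac{\omega}{100h},$$
while $|P_0U_Q(x)-U_Q(x)|\le\omega/h^2$. Since $bh\ge200$,
$$P_aU_Q(x)-U_Q(x)\ge\frac{b\omega}{100h}-\frac{\omega}{h^2}\ge\frac{b\nu}{200h}.$$
For large $R$ the right side exceeds $\lambda b/N\ge1-\gamma$. As $P_aU_Q\le1$, we obtain $T^+U'(x)\ge\gamma P_aU_Q(x)\ge U_Q(x)=U'(x)$.

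The argument for $W'$ is symmetric. Where $W'=W$, monotonicity suffices. If $W_Q(x)<W(x)$, then $\|y\|_\infty<\Lambda-1$. Also $|y_2+3|>1/4$, since otherwise $W(x)\le\varepsilon\le W_Q(x)$. The same calculation gives an action with $P_aW_Q(x)\le W_Q(x)$. As $W_Q>0$, it follows that $T^-W'(x)\le W'(x)$.

Lemma 1 now provides $V\in\mathcal V$ between $U'$ and $W'$. On each core $\psi=0$, and hence **$V=f_Q+u$ on every core**.

*Choosing the perturbation.* Let $q$ be an integer with $1\le q\le h$. The cores contain $m\ge c_1n/q^2$ disjoint $q\times q$ lattice squares, where $c_1>0$ depends only on $F$ and $\lambda$. On the $j$-th square define
$$\beta_j(i_1,i_2)=\sin^2\frac{\pi i_1}{q+1}\,\sin^2\frac{\pi i_2}{q+1},\qquad1\le i_1,i_2\le q,$$
and extend it by zero. Its first and second differences are at most $C/q$ and $C/q^2$ in absolute value, and $\|\beta_j\|^2\ge cq^2$. Each state is in or adjacent to a bounded number of these squares. For a small constant $c_2$ and $\alpha=c_2q^2/h^2$, every function $u=\alpha\sum_j\sigma_j\beta_j$ with signs $\sigma_j$ therefore satisfies (4).

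Given $d\le c_1n/2$, choose
$$q=\Big\lfloor\min\big\{h,\sqrt{c_1n/(2d)}\big\}\Big\rfloor\ge1,$$
so that $m\ge2d$. Restrict the value functions and the features to the union of the cores. This cannot increase approximation errors. Apply (3) there, with $z_j=\alpha\beta_j$ and with $z_0$ equal to $f_Q$ on each core. For every $\phi$ we obtain
$$L(\phi)\ge(m-d)\,\alpha^2\|\beta_1\|^2\ge c\,n\,\frac{q^4}{h^4}\ge c\,n\min\Big\{1,\Big(\frac{b^2n}{d}\Big)^2\Big\},$$
because $bh$ is a constant. ∎
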